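\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,hyperref}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\clip}{clip}

\title{Quantile-Tilt: Learning weakly monotone problems at the support-free rate after an unavoidable polylogarithmic burn-in}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how to learn a near-optimal hypothesis from samples of a product distribution on $[k]^n$. We assume only weak monotonicity: the optimal value does not decrease under stochastic dominance. A sample complexity of $\tilde O(n/\epsilon^2)$, free of the support size $k$, is known under strong monotonicity, and it was open whether the weak assumption suffices. We prove that it suffices up to an additive burn-in. Our algorithm, Quantile-Tilt, uses $O(n\epsilon^{-2}\log^2(n/\epsilon))+\mathrm{poly}(n,\log k)$ samples, so not even $\log k$ multiplies the leading term. We also prove that the burn-in cannot be removed by any learner, whatever its computational power. For $n\ge22$ and $k\ge\mathrm{poly}(n)$, constant accuracy requires $\Omega(n\log k/\log(n\log k))$ samples. Finally, a bound independent of $k$ exists if and only if $n=1$.
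\end{abstract}

\noindent\textbf{Keywords:} Sample complexity, Product distribution, Weak monotonicity, Squared Hellinger distance

\section{Introduction}
\subsection{Learning problem on product distributions}
A learning problem on product distributions is a known class $\cH$ of reward functions $h:[k]^n\to[0,1]$. The input is drawn from an unknown distribution $D=D_1\otimes\dots\otimes D_n$. Auctions, prophet inequalities and Pandora's box have this form, with one hypothesis for each mechanism or policy. Write $h(D)$ for the expected reward and
\begin{equation}
\Phi(D)=\sup_{h\in\cH}h(D)
\end{equation}
for the optimal value. A learner sees $N$ independent samples from $D$ and returns a possibly random $\hat h\in\cH$. Its \emph{risk} is $\Phi(D)-\E\,\hat h(D)$.

Write $D\preceq D'$ if each $D'_i$ stochastically dominates $D_i$. The class is \emph{weakly monotone} if $D\preceq D'$ implies $\Phi(D)\le\Phi(D')$. It is \emph{strongly monotone} if the optimal hypothesis $h_D$ of $D$ itself satisfies $h_D(D')\ge\Phi(D)$ whenever $D\preceq D'$. Guo, Huang, Tang and Zhang (2021) \cite{GHTZ} proved the following.

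\begin{theorem}[\cite{GHTZ}]\label{thm:known}
To find an $\epsilon$-optimal hypothesis with constant probability, $\Theta(nk/\epsilon^2)$ samples are sufficient, and in the worst case necessary, for arbitrary classes. For strongly monotone classes the corresponding number is $\tilde\Theta(n/\epsilon^2)$, with no restriction on the supports.
\end{theorem}

\subsection{Weak monotonicity problem}
Weak monotonicity can often be checked without knowing anything about optimal hypotheses. For instance, it holds whenever $\cH$ is closed under replacing each input $x_i$ by a value $\tau_i(x_i)\le x_i$. Strong monotonicity is more delicate. Guo, Huang and Zhang (2019) \cite{GHZ} used it to settle the sample complexity of single-parameter auctions with matroid constraints. For problems where it fails, Chen, Huang, Majdi and Yan (2023) \cite{CHMY} and Teng and Wang (2025) \cite{TW} proved approximate versions by problem-specific arguments.

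The same division appears in online learning with semi-bandit feedback. Agarwal, Ghuge, Nagarajan and Zhuo \cite{AGNZ} obtained regret $\tilde O(n(\sqrt{kT}+k))$ under weak monotonicity, and treated continuous distributions under further assumptions. Liu et al.\ (2025) \cite{LCW} obtained $\tilde O(\sqrt{nT})$ for Pandora's box and the prophet inequality. Zhuo and Nagarajan (2026) \cite{ZN} extended this rate to strongly monotone problems. Hu and Ghuge (2026) \cite{HG} obtained it under a transfer assumption on the offline oracle, and showed that their algorithm can have linear regret under monotonicity alone.

Guo et al.\ \cite{GHTZ} point out that their technique does not apply to weakly monotone classes. This leaves open whether such classes can be learned at the rate $\tilde O(n/\epsilon^2)$. The best published sample bound that we know for them is the generic $O(nk/\epsilon^2)$. We answer the question in two parts. Section 3 shows that the rate holds after $\mathrm{poly}(n,\log k)$ samples. Section 4 shows that a burn-in of this kind is necessary.

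\section{Setup And Notations}
Throughout, $k\ge2$, logarithms are natural, and $C,C_0,C_1,c_0$ are positive absolute constants. The value of $C$ may change from line to line. For a distribution $P$ on a finite ordered set, $\bar P(x)$ is the mass of $\{x':x'\ge x\}$ and $f(P)$ is the mean of a function $f$. The point mass at $x$ is $\delta_x$. The map $(D_1,\dots,D_n)\mapsto h(D)$ is affine in each $D_i$.

The squared Hellinger distance is $H^2(P,Q)=\frac12\sum_x(\sqrt{P(x)}-\sqrt{Q(x)})^2$. It satisfies the data processing inequality, and for product distributions
\begin{equation}\label{eq:tv}
|\Phi(P)-\Phi(Q)|\le TV(P,Q)\le\min\Big\{\sum_iTV(P_i,Q_i),\ \Big(2\sum_iH^2(P_i,Q_i)\Big)^{1/2}\Big\}.
\end{equation}

Let $\theta(p)=\arcsin\sqrt p$. Two Bernoulli distributions have $H^2=1-\cos(\theta(p)-\theta(q))$, so a Hellinger ball is an interval in $\theta$. Yang, Wang and Mullhaupt \cite{YWM} use these balls as closed-form confidence sets, through the inequality $KL\ge-2\log(1-H^2)$. Since $-2\log\cos v\ge v^2$, that inequality and the Chernoff bound show that the mean $\hat p$ of $j$ Bernoulli$(p)$ trials satisfies
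\begin{equation}\label{eq:ball}
\mathbb P\{\theta(\hat p)\ge\theta(p)+r\}\le e^{-jr^2},\qquad
\mathbb P\{\theta(\hat p)\le\theta(p)-r\}\le e^{-jr^2}.
\end{equation}

\section{The Quantile-Tilt Algorithm}
The algorithm cuts each coordinate into $m$ cells at empirical quantiles. By weak monotonicity, moving mass inside the cells changes $\Phi$ by at most $n/m$. Hence a hypothesis that is optimal for one arrangement of mass inside the cells may lose much reward under another arrangement, but it cannot gain much. This one-sidedness lets us fit the inside of the cells at a rate faster than $N^{-1/2}$, and $k$ enters only in that step.

The fitting step adjusts a model until it passes the tests that it generates, as in \cite{TTV}, using the multiplicative update of \cite{CMS}. Its gradient estimate uses a rarely evaluated correction term, an idea from unbiased simulation \cite{RG}. The cell probabilities are handled by comparison with a shifted distribution, as in \cite{GHZ,GHTZ}, combined with a reflection argument that replaces strong monotonicity.

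\subsection{Main algorithm}
Set
\[
\nu=\lfloor(N/9)^{1/12}\rfloor,\quad S=\nu^{12},\quad m=\nu^7,\quad B=\nu^5,\quad y=\nu^{-2},\quad\eta=\frac1{4n}.
\]
To break ties, attach to every observed coordinate $X$ the value $Y=X-U$, where $U$ is independent and uniform on $[0,1)$. Then $Y$ has a continuous distribution and $X=\lceil Y\rceil$.

For $1\le c<m$, let $z_{i,c}$ be the $(cS/m)$-th smallest value of $Y_i$ in the first $S-1$ samples. Put $z_{i,0}=0$ and $z_{i,m}=k$. Cell $(i,c)$ is the interval $(z_{i,c-1},z_{i,c}]$, and $A_{i,c}\subseteq[k]$ is its image under $\lceil\cdot\rceil$. Thus
\begin{equation}\label{eq:order}
\max A_{i,c}\le\min A_{i,c+1}.
\end{equation}
Let $p_{i,c}$ be the probability of the cell, and let $D_{i,c}$ be the law of $X_i$ given that $Y_i$ lies in it. Then $D_i=\sum_cp_{i,c}D_{i,c}$. Define the product distribution $D^\circ$ by $D_i^\circ=\frac1m\sum_cD_{i,c}$.

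The next $8S$ samples are sorted into cells, one coordinate at a time. This gives a stock of independent draws from each $D_{i,c}$. To draw from $D^\circ$, pick a uniform cell in each coordinate and take an unused draw from its stock. If a stock runs out, the algorithm returns an arbitrary hypothesis.

Given the current hypothesis $h$, the current model $Q$ and a product distribution $P$, write
\[
f_i^P(x)=h(P_1,\dots,P_{i-1},\delta_x,Q_{i+1},\dots,Q_n).
\]
For a function $f$ on $[k]$ and $x\in A_{i,c}$, write $(\gap_if)(c,x)=\max_{A_{i,c}}f-f(x)$. Let $\clip$ denote truncation to $[0,2y]$.

\begin{algorithm}[ht]
\caption{Quantile-Tilt}
\begin{enumerate}
\item Build the cells and the stocks. Let $Q_{i,c}$ be uniform on $A_{i,c}$.
\item For $t=1$ to $m$:
\begin{enumerate}
\item Put $Q_i=\frac1m\sum_cQ_{i,c}$. Choose $h=h_t\in\cH$ with $h(Q)\ge\Phi(Q)-1/m$.
\item Draw $X^1,\dots,X^B$ from $D^\circ$. For each $i$, put $\tilde f_i=\frac1B\sum_bf_i^{\delta_{X^b}}$ and $G_i=(\gap_i\tilde f_i-y)_+$.
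\item With probability $y$, do the following. Draw $X_{i,c}\sim D_{i,c}$ for every cell, put $\tau_i=\frac1m\sum_c\delta_{X_{i,c}}$, and replace each $G_i$ by $G_i+y^{-1}\clip(\gap_if_i^\tau-G_i)$.
\item Multiply $Q_{i,c}(x)$ by $1+\eta G_i(c,x)$ and normalize each $Q_{i,c}$.
\end{enumerate}
end for
\item Return $h_t$ for a uniformly random $t\in[m]$.
\end{enumerate}
\end{algorithm}

\subsection{Optimality of Quantile-Tilt}
The next theorem shows that, after a burn-in, weakly monotone classes are learned at the rate that is optimal for strongly monotone ones, up to logarithms of $N$.

\begin{theorem}\label{thm:upper}
Let $\cH$ be a weakly monotone class on $[k]^n$. If $N\ge C(n^2\log k)^{12}$, then for every product distribution $D$, Quantile-Tilt satisfies
\[
\Phi(D)-\E\,\hat h(D)\le C\sqrt{\frac nN}\,\log N.
\]
\end{theorem}
\begin{proof}
The proof is in Appendix A.
\end{proof}

The choice of $m$ balances two requirements. The loop has error $O(n^2\log k/m)$, so $m$ must exceed $\sqrt N$. Reading one draw from every cell in every round would then cost $m^2>N$ samples. Step (b) finds the large gaps from a small batch. The remainder is at most $2y$, so step (c) is needed in only a fraction $y$ of the rounds, and the total cost is about $m(B+ym)=2S$. The one-sidedness relies on near-exact optimization in step (a); a constant-factor approximation would not provide it.

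Solving for $N$, or summing over $N<T$, gives the following.

\begin{corollary}
For $\epsilon\le1/2$, every weakly monotone class can be learned to risk $\epsilon$ from
\[
O\Big(\frac n{\epsilon^2}\log^2\frac n\epsilon+(n^2\log k)^{12}\Big)
\]
samples. If a hypothesis is played in each of $T$ rounds and the whole input is then revealed, the expected regret can be made $O(\sqrt{nT}\log T+(n^2\log k)^{12})$.
\end{corollary}

\section{Lower Bound Examples}
In this section we show that the second term cannot be dropped. The bounds hold for every learner, including one that knows all of $\cH$ and optimizes over it exactly.

The difficulty is that exact monotonicity is rigid. If $\Phi$ is constant, for example, a hypothesis that is optimal for one full-support distribution is optimal for all distributions, and no samples are needed. We therefore start from a curved monotone function $\Phi$ and build, for each product distribution $Q$, a hypothesis $h_Q$ with
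\begin{equation}\label{eq:tangent}
h_Q(D)\le\Phi(D)\ \text{ for all product }D,\qquad h_Q(Q)=\Phi(Q).
\end{equation}
The class $\{h_Q\}$ then has optimal value exactly $\Phi$. Each $h_Q$ is a tangent of $\Phi$ minus a penalty. The penalty is large on a structure that the learner cannot locate, and the curvature of $\Phi$ absorbs its negative values.

\subsection{Setting 1: Many variables}
Here the hidden structure is a collection of bicliques in a random graph.

\begin{theorem}\label{thm:many}
For all $n\ge22$ and $k\ge n^{C}$ there is a weakly monotone class on $[k]^n$ such that every learner with
\[
N\le\frac{c_0\,n\log k}{\log(n\log k)}
\]
samples has risk at least $c_0$ on some product distribution.
\end{theorem}
\begin{proof}
The proof is in Appendix B.
\end{proof}

\subsection{Setting 2: Two variables}
With two variables we spread the penalty over $L$ dyadic scales and support it by a Hellinger-type curvature at each scale. The penalties add up linearly in $L$. By orthogonality, their effect on monotonicity grows only like $\sqrt L$.

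\begin{theorem}\label{thm:two}
For every $N$ and $\epsilon\in(0,1)$ there are a finite $k$ and a weakly monotone class on $[k]^2$ with $\Phi\ge1-\epsilon$ everywhere, such that every learner with $N$ samples has $\E\,\hat h(D)\le\epsilon$ for some product distribution $D$.
\end{theorem}
\begin{proof}
The proof is in Appendix C.
\end{proof}

\subsection{Interpretation of the results}
Theorem \ref{thm:two} extends to every $n\ge2$ by ignoring coordinates. It rules out even a constant-factor approximation from a number of samples independent of $k$. One variable behaves differently.

\begin{proposition}
For $n=1$, every weakly monotone class on $[k]$ can be learned with risk at most $C/\sqrt N$.
\end{proposition}
\begin{proof}
We may take $\cH$ closed, at an arbitrarily small loss. Let $Q$ mix the empirical distribution with a fraction $1/N$ of the uniform distribution, and return an $h$ that is optimal for $Q$. Moving a little mass of $Q$ from $x+1$ to $x$ cannot increase $\Phi$, so $h(x)\le h(x+1)$. With $\kappa=\max_x|\bar Q(x)-\bar D(x)|$, this gives $h(D)\ge\Phi(Q)-\kappa$. Lemma \ref{lem:modulus}(a) gives $\Phi(Q)\ge\Phi(D)-\kappa$. The Dvoretzky--Kiefer--Wolfowitz inequality gives $\E\kappa\le C/\sqrt N$.
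\end{proof}

\begin{table}[ht]
\centering
\begin{tabular}{|l|l|}
\hline
Assumption & Worst-case sample complexity\\ \hline
None \cite{GHTZ} & $\Theta(nk/\epsilon^2)$\\ \hline
Strong monotonicity \cite{GHTZ} & $\tilde\Theta(n/\epsilon^2)$\\ \hline
Weak monotonicity, upper bound & $O(n\epsilon^{-2}\log^2(n/\epsilon))+\mathrm{poly}(n,\log k)$\\ \hline
Weak monotonicity, lower bound (Theorem \ref{thm:many}) & $\Omega(n\log k/\log(n\log k))$ at constant $\epsilon$\\ \hline
\end{tabular}
\caption{The role of the support size under the three assumptions.}
\end{table}

\section{Conclusion}
We showed that weak monotonicity gives the same leading sample complexity as strong monotonicity. The two assumptions differ by an additive cost in the support size. This cost is unbounded as soon as $n\ge2$. It is $(\log k)^{\Theta(1)}$ for every fixed $n\ge22$ and every fixed, small enough $\epsilon$.

We did not determine the exponent of $\log k$, which lies between $1$ and $12$, or the order of growth for $2\le n<22$. Our upper bound uses full samples. Its extension to semi-bandit feedback is left for future work.

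\appendix
\section{Proof of Theorem \ref{thm:upper}}
\begin{proof}
We may assume $\nu\ge C_0n^2\log k$ with $C_0$ large. Note that $N/C\le S\le N/9$. Put $R=\nu^2$ and $r=2\sqrt{(\log S)/S}$.

\medskip\noindent\emph{Step 1: the cells.}
Let $u_{i,c}=p_{i,1}+\dots+p_{i,c}$. We claim that with probability at least $1-1/S$,
\begin{equation}\label{eq:good}
|mp_{i,c}-1|\le1/R\quad\text{and}\quad|\theta(u_{i,c})-\theta(c/m)|\le r\qquad\text{for all }i,c.
\end{equation}
For $c<m$, the variable $u_{i,c}$ is the $(cS/m)$-th order statistic of $S-1$ uniform variables. So $(p_{i,c})_c$ has the law of $(\Gamma_c/\sum_{c'}\Gamma_{c'})_c$, where the $\Gamma_c$ are independent Gamma variables of shape $\nu^5$. By the Chernoff bound, $|\Gamma_c/\nu^5-1|>1/(3R)$ has probability at most $2e^{-\nu/36}$. If this happens for no $c$, the first inequality in \eqref{eq:good} holds.

If $\theta(u_{i,c})<\theta(c/m)-r$, at least a fraction $c/m$ of the uniform variables lie below the point with angle $\theta(c/m)-r$. If $\theta(u_{i,c})>\theta(c/m)+r$, at most a fraction $c/m$ lie below the point with angle $\theta(c/m)+r$. By \eqref{eq:ball}, each event has probability at most $e^{-(S-1)r^2}\le S^{-3}$. A union bound over the $nm\le S$ cells proves the claim. From now on we condition on cells that satisfy \eqref{eq:good}.

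The number of draws requested from a given cell is a sum of independent Bernoulli variables with mean $B+my=2\nu^5$. The size of its stock is binomial with mean at least $6\nu^5$. By Chernoff bounds at the level $3\nu^5$, some stock runs out with probability at most $1/S$. At a total cost of $2/S$ in risk, we may therefore assume \eqref{eq:good} and unlimited stocks.

\medskip\noindent\emph{Step 2: the loop.}
Let $\cK$ be the set of product distributions with marginals $\frac1m\sum_cP_{i,c}$, where $P_{i,c}$ is supported on $A_{i,c}$. It contains $D^\circ$, every $Q$ and $\tau$ in the algorithm, and every product of their marginals. By \eqref{eq:order}, a threshold splits at most one $A_{i,c}$ in each coordinate. So the tails of any two members of $\cK$ differ by at most $1/m$.

Put $\Phi^+=\max_{\cK}\Phi$ and $\ell_t=\Phi^+-h_t$. By Lemma \ref{lem:modulus}(a),
\begin{equation}\label{eq:onesided}
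\ell_t(P)\ge0\ \text{ for all }P\in\cK,\qquad\ell_t(Q)\le2n/m,
\end{equation}
where $Q$ is the model in round $t$.

Fix a round and a coordinate $i$, and condition on the past. For the analysis, draw $\tau$ even if step (c) is skipped. Both $\tilde f_i(x)$ and $f_i^\tau(x)$ have mean $f_i^{D^\circ}(x)$. The first is an average of $B$ independent variables in $[0,1]$. The second depends on at most $nm$ independent draws, each of which changes it by at most $1/m$. By the inequalities of Hoeffding and McDiarmid, both are within $y/4$ of their mean for all $x$, except with probability
\[
2ke^{-By^2/8}+2ke^{-my^2/(8n)}\le4ke^{-\nu/8}\le1/S.
\]
Outside this event, $|\gap_i\tilde f_i-\gap_if_i^\tau|\le y$. Since gaps are nonnegative, it follows that
\[
0\le\gap_if_i^\tau-(\gap_i\tilde f_i-y)_+\le2y.
\]
The clipping is then inactive, and the mean of the final $G_i$ over the coin of step (c) is $\gap_if_i^\tau$. In all cases $0\le G_i\le3$. Hence, pointwise,
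\begin{equation}\label{eq:bias}
|\E G_i-\E\gap_if_i^\tau|\le3/S.
\end{equation}

For a function $g(c,x)$, write $\langle D_i^\circ,g\rangle=\frac1m\sum_{c,x}D_{i,c}(x)g(c,x)$, and define $\langle Q_i,g\rangle$ in the same way. The potential $V_i=\frac1m\sum_cKL(D_{i,c}\|Q_{i,c})$ is nonnegative and starts at no more than $\log k$. Since $v-v^2/2\le\log(1+v)\le v$ for $v\ge0$, step (d) decreases it by at least
\begin{equation}\label{eq:drop}
\eta\big[(1-2\eta)\langle D_i^\circ,G_i\rangle-\langle Q_i,G_i\rangle\big].
\end{equation}

Define
\[
a_i=\ell_t(D_1^\circ,\dots,D_i^\circ,Q_{i+1},\dots,Q_n),\qquad
\mu=\E\Big[\Phi^+-\frac1m\sum_c\max_{A_{i,c}}f_i^\tau\Big].
\]
The expression in brackets is the value of $\ell_t$ at a member of $\cK$, so $\mu\ge0$ by \eqref{eq:onesided}. Moreover,
\[
\E\langle D_i^\circ,\gap_if_i^\tau\rangle=a_i-\mu,\qquad
\E\langle Q_i,\gap_if_i^\tau\rangle=a_{i-1}-\mu.
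\]
By \eqref{eq:bias}, the expectation of \eqref{eq:drop} is at least $\eta[(1-2\eta)a_i-a_{i-1}+2\eta\mu-6/S]$.

Let $\bar a_i$ be the expectation of $a_i$, averaged over the $m$ rounds. Dropping $\mu$ and summing over the rounds gives
\[
(1-2\eta)\bar a_i\le\bar a_{i-1}+\frac{\log k}{\eta m}+\frac6S.
\]
We have $(1-2\eta)^n\ge1/2$ and $\bar a_0\le2n/m$. Iterating over $i$,
\begin{equation}\label{eq:fine}
\Phi^+-\E\,\hat h(D^\circ)=\bar a_n\le2\Big(\frac{2n}m+\frac{4n^2\log k}m+\frac{6n}S\Big)\le\nu^{-6}=S^{-1/2}.
\end{equation}

\medskip\noindent\emph{Step 3: from $D^\circ$ to $D$.}
For $v\in[-R,R]^n$, let $w^v_{i,c}=\frac1m+v_i(p_{i,c}-\frac1m)$ and $D_i^v=\sum_cw^v_{i,c}D_{i,c}$. By \eqref{eq:good} these are probability distributions. Also $D^{\mathbf 0}=D^\circ$ and $D^{\mathbf 1}=D$.

By \eqref{eq:order}, $D_{i,c}$ is stochastically increasing in $c$. Therefore $\Phi$, viewed as a function of the mixing weights, is the optimal value of a weakly monotone class on $[m]^n$. We apply Lemma \ref{lem:modulus} to that class twice.

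First, $|u-u'|\le|\theta(u)-\theta(u')|$, so the partial sums of $w_i^v$ are within $Rr$ of $c/m$. Part (a) gives
\begin{equation}\label{eq:crude}
\Phi(D^v)\le\Phi^++nRr\qquad\text{for all }v\in[-R,R]^n.
\end{equation}

Second, the partial sums for $v=\mathbf1$ and $v=-\mathbf1$ are $u_{i,c}$ and $2c/m-u_{i,c}$. For $c<m$ and $u$ between these two numbers, $u$ and $1-u$ are within a factor $1\pm1/R$ of $c/m$ and $1-c/m$. Thus $\theta'(u)=(4u(1-u))^{-1/2}$ varies there by a factor of at most $2$, and both partial sums have angle within $2r$ of $\theta(c/m)$. The same holds for tails, because $\theta(1-u)=\pi/2-\theta(u)$. Part (b) gives
\begin{equation}\label{eq:sharp}
\Phi(D^{\pm\mathbf1})\le\Phi^++\beta,\qquad\beta=2r\sqrt{2n\log(e/(2r))}.
\end{equation}

Now fix any $h\in\cH$, and let $F(v)=\Phi^+-h(D^v)$ and $F_*=F+nRr$. The function $F_*$ is affine in each $v_i$, and by \eqref{eq:crude} it is nonnegative on $[-R,R]^n$. With $\sigma$ uniform on $\{\pm1\}^n$, multilinear interpolation reads
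\[
F_*(v)=\E\Big[F_*(R\sigma)\prod_i(1+v_i\sigma_i/R)\Big].
\]
We have $\prod_i(1+\sigma_i/R)+\prod_i(1-\sigma_i/R)\le2\cosh(n/R)\le2+2n^2/R^2$. Consequently
\[
F(\mathbf1)+F(-\mathbf1)\le2F(\mathbf0)+\frac{2n^2}{R^2}\big(F(\mathbf0)+nRr\big)\le3F(\mathbf0)+r,
\]
where we used $F(\mathbf0)\ge0$ and $R\ge2n^3$. By \eqref{eq:sharp}, $F(-\mathbf1)\ge-\beta$ and $\Phi(D)\le\Phi^++\beta$. Hence
\[
\Phi(D)-h(D)\le3\big(\Phi^+-h(D^\circ)\big)+2\beta+r.
\]
Take $h=\hat h$ and use \eqref{eq:fine}. The risk is at most $3S^{-1/2}+2\beta+r+2/S\le C\sqrt{n/N}\log N$.
\end{proof}

\section{Proof of Theorem \ref{thm:many}}
\begin{proof}
Ignoring fewer than half of the coordinates, assume $n=22d$. Arrange the coordinates in $11$ blocks of $d$ pairs. With $C_1\ge1$ the absolute constant in \eqref{eq:holder} below, set
\[
\rho=\big(C_1^{10}n^{12}\log^5k\big)^{-1},\qquad u=\Big\lfloor\frac{\log k}{8\log(1/\rho)}\Big\rfloor.
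\]
For $k\ge n^C$ with $C$ large, we have $u\ge1$ and $u=\Theta(\log k/\log(n\log k))$. Fix the matrix $M$ given by Lemma \ref{lem:graph} for these parameters.

\medskip\noindent\emph{Step 1: the class.}
For distributions $P,Q$ on $[k]$, define
\[
\Psi(P)=\frac1k\sum_z\bar P(z)^2,\qquad
\lambda_Q(x)=\frac1k\sum_z\big(2\bar Q(z)\I\{x\ge z\}-\bar Q(z)^2\big).
\]
Then $\Psi$ is monotone, $|\lambda_Q|\le1$, and
\[
\Psi(P)-\lambda_Q(P)=\Delta(P,Q):=\frac1k\sum_z\big(\bar P(z)-\bar Q(z)\big)^2.
\]
Call $x$ \emph{$Q$-light} if $Q(I)\le160\sqrt{|I|/k}$ for every interval $I\subseteq[k]$ containing $x$. Otherwise call it \emph{$Q$-heavy}.

Now let $Q$ be a product distribution. For each pair $(i,i')$ of coordinates, put
\[
g(x_i,x_{i'})=(M(x_i,x_{i'})-\rho)\,\I\{x_i\text{ is $Q_i$-light and }x_{i'}\text{ is $Q_{i'}$-light}\},\qquad\xi=g-g(Q).
\]
For block $b$, let $T_b=1-\prod(1-\xi)$, the product being over its $d$ pairs. Define
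\[
h_Q(x)=\frac1n\sum_i\lambda_{Q_i}(x_i)-\prod_{b=1}^{11}T_b(x),\qquad\Phi(D)=\frac1n\sum_i\Psi(D_i).
\]

\medskip\noindent\emph{Step 2: monotonicity.}
Let $D$ be a product distribution and $\Delta=\sum_i\Delta(D_i,Q_i)$. By independence,
\begin{equation}\label{eq:excess}
\Phi(D)-h_Q(D)=\frac\Delta n+\prod_bT_b(D),\qquad T_b(D)=1-\prod(1-\xi(D)).
\end{equation}
The first expression vanishes at $D=Q$. We show that it is always nonnegative.

A $Q_i$-light point has $Q_i$-mass at most $160/\sqrt k$. By Lemma \ref{lem:graph}(a), $|g(Q)|\le Ck^{-1/4}\sqrt{\log k}\le\rho$. So pointwise $-2\rho\le\xi\le1$. Since $(1+2\rho)^d\le1+n\rho\le2$, also $-n\rho\le T_b\le1$.

Lemmas \ref{lem:graph}(a) and \ref{lem:light}(b) give
\[
|\xi(D)|\le C\sqrt{\log k}\,\big(\Delta^{1/8}+k^{-1/4}\big).
\]
In addition, $\|D_i-Q_i\|_1\le2\sum_z|\bar D_i(z)-\bar Q_i(z)|\le2k\sqrt\Delta$, so $|\xi(D)|\le4k\sqrt\Delta$. Use the latter bound if $\Delta\le k^{-5/2}$, the former if $k^{-5/2}<\Delta\le1$, and $|\xi|\le1$ otherwise. In all cases
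\begin{equation}\label{eq:holder}
|\xi(D)|\le C_1\sqrt{\log k}\;\Delta^{1/10},
\end{equation}
where $C_1$ does not depend on $\rho$. Thus $|T_b(D)|\le2\sum|\xi(D)|\le C_1n\sqrt{\log k}\,\Delta^{1/10}$.

If $\prod_bT_b(D)$ is negative, one factor lies in $[-n\rho,0)$. Bounding the other ten factors gives
\[
\prod_bT_b(D)\ge-n\rho\,(C_1n)^{10}(\log k)^5\,\Delta=-\Delta/n.
\]
This proves \eqref{eq:tangent}, so $\{h_Q\}$ is weakly monotone. Its members take values in $[-2,2]$.

\medskip\noindent\emph{Step 3: the hard distributions.}
A \emph{biclique} is a tuple $(a_1,\dots,a_u,b_1,\dots,b_u)$, with repetitions allowed, such that $M(a_s,b_t)=1$ for all $s,t$. Bicliques exist by Lemma \ref{lem:graph}(b). Independently for each pair $(i,i')$, draw $d$ independent uniform bicliques. Let $D_i$ be uniform over their $du$ left entries and $D_{i'}$ uniform over their $du$ right entries, counted with multiplicity.

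Let $N\le du/10$, and tell the learner which entry each observation came from. Condition on these data and on the learner's randomness. This fixes the output $h_Q$, and different pairs remain independent.

In each coordinate, at most a tenth of the entries have been seen. Given all the other entries, an unseen entry is uniform on the common neighbours of at most $u$ vertices. By Lemmas \ref{lem:graph}(b) and \ref{lem:light}(a), it is heavy with probability at most $1/10$. So the expected fraction of heavy entries in each coordinate is at most $1/5$.

A fresh draw of a pair falls in a single biclique with probability $1/d$. Given this event, each of its two entries is uniform over its $du$ possibilities. If both are light then $\xi\ge1-2\rho$, and in any case $\xi\ge-2\rho$. Hence
\[
\E\,\xi(D)\ge\frac3{5d}-2\rho\ge\frac1{2d}.
\]
By \eqref{eq:excess} and the independence of the pairs, $\E[\Phi(D)-h_Q(D)]\ge(1-e^{-1/2})^{11}$. Replacing $h_Q$ by $(h_Q+2)/4$ gives a $[0,1]$-valued class. Its risk is at least an absolute constant on average over $D$, and therefore for some $D$.
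\end{proof}

\section{Proof of Theorem \ref{thm:two}}
\begin{proof}
Let $K$ and $J$ be positive integers, to be chosen at the end.

\medskip\noindent\emph{Step 1: the class.}
For $j=1,\dots,J$ in turn, let $Z_j=W_1\times\dots\times W_{j-1}$ (a single point for $j=1$), and take $W_j,\Psi_j,\lambda^j,\pi^j$ from Lemma \ref{lem:gadget} with $\gamma=\gamma_j=1/(5J|Z_j|^2)$. The domain of each variable is $W_1\times\dots\times W_J$ in lexicographic order, and $k$ is its size.

For $z\in Z_j$, let $x^z\in W_j$ equal $0$, $x_j$ or $1$ according as the prefix $x_{<j}$ is smaller than, equal to or larger than $z$. The map $x\mapsto x^z$ is nondecreasing. Let $P^z$ be the image of $P$ under it. Then
\[
\Phi(D)=\sum_j\sum_{z,z'\in Z_j}\big[\Psi_j(D_1^z)+\Psi_j(D_2^{z'})\big]
\]
is monotone, and $|\Phi|\le4/5$.

Given $Q=Q_1\otimes Q_2$, put $s_0=0$ and define recursively
\[
s_j(x,x')=s_{j-1}(x,x')+\sum_{z,z'\in Z_j}\I\{s_{j-1}(z,z')<K\}\;\pi^j_{Q_1^z,Q_2^{z'}}\big(x^z,(x')^{z'}\big).
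\]
This makes sense because $s_{j-1}$ depends only on the first $j-1$ digits of its arguments. Let
\[
h_Q(x,x')=\sum_j\sum_{z,z'\in Z_j}\Big[\lambda^j_{Q_1^z}(x^z)+\lambda^j_{Q_2^{z'}}\big((x')^{z'}\big)\Big]-s_J(x,x').
\]
For each triple $(j,z,z')$ the indicator does not depend on $(x,x')$. Apply Lemma \ref{lem:gadget}(a) if it is $0$, and parts (a) and (b) if it is $1$. Summing gives \eqref{eq:tangent}, so $\{h_Q\}$ is weakly monotone.

\medskip\noindent\emph{Step 2: the range.}
Let $Y_j\in[0,1]$ be the positive part of $\pi^j_{Q_1^z,Q_2^{z'}}(x_j,x_j')$ at the true prefixes $z=x_{<j}$ and $z'=x'_{<j}$. Every other term in the sum defining $s_j$ has an argument in $\{0,1\}$. By Lemma \ref{lem:gadget}(c),
\[
\big|s_j-s_{j-1}-\I\{s_{j-1}<K\}Y_j\big|\le|Z_j|^2\gamma_j=\frac1{5J}.
\]
Considering the last $j$ with $s_{j-1}<K$ shows that $s_J\le K+6/5$. Distinguishing whether some $s_{j-1}$ reaches $K$ shows that $s_J\ge\min\{K,\sum_jY_j\}-1/5$. The $\lambda$ terms of $h_Q$ sum to at most $4/5$ in absolute value. Therefore
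\[
-K-2\le h_Q\le1-\min\Big\{K,\sum_jY_j\Big\}.
\]
Replace $h_Q$ by $(h_Q+K+2)/(K+3)$. The new class is $[0,1]$-valued and has optimal value at least $1-2/(K+3)$. The reward is at most $3/(K+3)$ whenever $\sum_jY_j\ge K$.

\medskip\noindent\emph{Step 3: the hard distributions.}
Draw independent $\omega_j$, uniform on $W_j\setminus\{0\}$. Under $D_1=D_2$, let the digits be independent, with digit $j$ equal to $\omega_j$ or $0$ with probability $1/2$ each. Call $j$ \emph{unseen} if digit $j$ is $0$ in all $2N$ observed values. These events are independent and have probability $4^{-N}$.

Condition on the data and the learner's randomness, which fixes $Q$, and draw a fresh input $(x,x')$. The digit pairs $(x_j,x_j')$ are independent. If $j$ is unseen, then with probability $1/4$ both digits equal the same uniform element of $W_j\setminus\{0\}$. By Lemma \ref{lem:gadget}(d), $Y_j$ then has mean at least $1/256$ given the earlier digits.

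Since $e^{-v}\le1-v/2$ on $[0,1]$, each unseen digit contributes a factor of at most $1-1/512$ to $\E e^{-\sum_jY_j}$. Averaging over the data,
\[
\mathbb P\Big\{\sum_jY_j<K\Big\}\le e^K\big(1-4^{-N}/512\big)^J.
\]
Choose $K$ with $3/(K+3)\le\epsilon/2$, and then $J$ so that the right side is at most $\epsilon/2$. The learner's expected reward is at most $\epsilon$ on average over $\omega$, and therefore for some $\omega$.
\end{proof}

\section{The Supporting Lemmas}
The first lemma bounds the modulus of continuity of the optimal value. Part (b) is a version, in the angle $\theta$, of the shifted-distribution comparison of \cite{GHZ,GHTZ}.

\begin{lemma}\label{lem:modulus}
Let $\Phi$ be the optimal value of a weakly monotone class on $[k]^n$, and let $P,Q$ be product distributions.
\begin{enumerate}
\item[(a)] If $\bar P_i\le\bar Q_i+\kappa$ for all $i$, then $\Phi(P)\le\Phi(Q)+n\kappa$.
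\item[(b)] If $\theta(\bar P_i)\le\theta(\bar Q_i)+s$ for all $i$, where $0<s\le1$, then $\Phi(P)\le\Phi(Q)+s\sqrt{2n\log(e/s)}$.
\end{enumerate}
\end{lemma}
\begin{proof}
In each case we construct $Q'\succeq P$ and apply \eqref{eq:tv} to $Q$ and $Q'$. For (a), move the lowest $\kappa$ of the mass of each $Q_i$ to the point $k$.

For (b), let $\Theta$ have density $\sin2v$ on $[0,\pi/2]$, so that $\mathbb P\{\Theta\le v\}=\sin^2v$. Put
\[
\psi(v)=1+\#\{x\ge2:v\le\theta(\bar Q_i(x))\}.
\]
Then $\psi(\Theta)$ has law $Q_i$, and the law $Q_i'$ of $\psi(\Theta-s)$ dominates $P_i$. By data processing, $H^2(Q_i,Q_i')$ is at most the squared Hellinger distance between $\Theta$ and $\Theta-s$.

The two intervals on which only one of these densities is positive contribute $\sin^2s$ in total. On the overlap, use $(\sqrt a-\sqrt b)^2\le(a-b)^2/(a+b)$ and substitute $w=2v+s$. This gives
\[
H^2(Q_i,Q_i')\le\sin^2s+\frac{\sin^2s}{2\cos s}\int_s^{\pi-s}\frac{\cos^2w}{\sin w}\,dw
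=\sin^2s\;\frac{\operatorname{artanh}(\cos s)}{\cos s}.
\]
Comparing power series shows that $\operatorname{artanh}(a)/a\le1-\frac12\log(1-a^2)$. The last display is therefore at most $\sin^2s\,\log(e/\sin s)\le s^2\log(e/s)$.
\end{proof}

The next lemma collects standard properties of a random bipartite graph. Part (a) is the usual argument that a random function is a two-source extractor \cite{CG}.

\begin{lemma}\label{lem:graph}
Let $k\ge C$, $0<\rho<1$, $1\le u\le\log k$ and $\rho^u\ge k^{-1/8}$. There is $M\in\{0,1\}^{k\times k}$ with the following properties.
\begin{enumerate}
\item[(a)] If $a,b$ are nonnegative vectors with sums at most $1$ and entries at most $\mu$, then
\[
\Big|\sum_{x,x'}a_xb_{x'}(M(x,x')-\rho)\Big|\le3\sqrt{\mu\log k}.
\]
\item[(b)] Every set of at most $u$ rows, or at most $u$ columns, has a nonempty set of common neighbours. The uniform distribution on these neighbours gives every interval $I$ mass at most $8\sqrt{|I|/k}$.
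\end{enumerate}
\end{lemma}
\begin{proof}
Take independent Bernoulli$(\rho)$ entries. For (a), assume $\mu\le1$ and put $j=\lfloor1/\mu\rfloor\ge1/(2\mu)$. The vectors $a,b$ are convex combinations of vectors $\mathbf1_A/j$ with $|A|\le j$. There are at most $k^{4j}$ pairs of such vectors. For each pair, Hoeffding's inequality shows that the sum exceeds $2\sqrt{(\log k)/j}$ in absolute value with probability at most $2k^{-8j}$. The total failure probability over all $j\ge1$ is $O(k^{-4})$.

For (b), fix a set $U$ of at most $u$ rows or columns, and an interval with $|I|\ge\sqrt k$. The number of common neighbours in $I$ is binomial with mean $\rho^{|U|}|I|\ge k^{3/8}$. It is within a factor $2$ of its mean except with probability $2e^{-k^{3/8}/8}$. There are $e^{O(\log^2k)}$ choices of $(U,I)$, so with high probability this holds for all of them. Then every such interval has mass at most $4|I|/k$. A shorter interval lies in one of length $\lceil\sqrt k\rceil$, so it has mass at most $8/\sqrt k$.
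\end{proof}

\begin{lemma}\label{lem:light}
Let $P,Q$ be distributions on $[k]$.
\begin{enumerate}
\item[(a)] If $P(I)\le8\sqrt{|I|/k}$ for all intervals $I$, the $Q$-heavy points have $P$-mass at most $1/10$.
\item[(b)] If $x$ is $Q$-light, then $P(x)\le C(\Delta(P,Q)^{1/4}+k^{-1/2})$.
\end{enumerate}
\end{lemma}
\begin{proof}
The heavy points form a union of intervals with $Q(I)>160\sqrt{|I|/k}$. Under the assumption of (a), each of them has $P(I)\le Q(I)/20$. A minimal subcover contains each point at most twice, which proves (a).

For (b), let $\mu=P(x)$ and $l=\lfloor k\mu^2/(8\cdot160^2)\rfloor$. If $l=0$, then $\mu\le C/\sqrt k$. Otherwise, for $0\le j<l$, the interval $[x-j,x+j]\cap[k]$ has $Q$-mass at most $160\sqrt{2l/k}\le\mu/2$ and $P$-mass at least $\mu$. Extend $e=\bar P-\bar Q$ by zero outside $[k]$. Then $e(x-j)-e(x+j+1)\ge\mu/2$, so
\[
e(x-j)^2+e(x+j+1)^2\ge\mu^2/8.
\]
Summing over $j$ gives $\Delta(P,Q)\ge l\mu^2/(8k)\ge\mu^4/C$.
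\end{proof}

The last lemma is the main ingredient of Theorem \ref{thm:two}. It says that an arbitrarily small monotone function can support a penalty of constant size.

\begin{lemma}\label{lem:gadget}
For every $\gamma\in(0,1)$ there are a grid $W=\{0,1/q,\dots,1\}$, a monotone function $\Psi$ of distributions on $W$, and functions $\lambda_Q$ on $W$ and $\pi_{Q,Q'}$ on $W^2$, with the following properties for all distributions $P,P',Q,Q'$ on $W$.
\begin{enumerate}
\item[(a)] $|\lambda_Q|\le2\gamma$ and $\lambda_Q(P)\le\Psi(P)$, with equality at $P=Q$.
\item[(b)] $\lambda_Q(P)+\lambda_{Q'}(P')-\pi_{Q,Q'}(P\otimes P')\le\Psi(P)+\Psi(P')$, and $\pi_{Q,Q'}(Q\otimes Q')=0$.
\item[(c)] $-\gamma\le\pi_{Q,Q'}\le1$. If $w$ or $w'$ lies in $\{0,1\}$, then $|\pi_{Q,Q'}(w,w')|\le\gamma$.
\item[(d)] $\frac1q\sum_{w\ne0}\pi_{Q,Q'}(w,w)\ge1/64$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $L=\lceil(256/\gamma)^2\rceil$ and $q=2^L$. Below, $I$ ranges over the dyadic subintervals of $[0,1]$ of levels $j=0,\dots,L-1$, where $|I|=2^{-j}$. Let $\phi_I$ be the tent function that equals $1$ at the midpoint of $I$ and $0$ outside its interior. Put $u_I(P)=1+\phi_I(P)/|I|\ge1$. On each level,
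\begin{equation}\label{eq:level}
\sum_I|I|=1,\qquad\sum_I\phi_I\le1,\qquad\sum_I|I|\,u_I(P)\le2.
\end{equation}

\medskip\noindent\emph{A curved function and its tangents.}
Let $b(w)=\gamma(w+\I\{w=1\})$, and define
\[
\Psi_0(P)=b(P)-\frac2L\sum_I|I|^2\sqrt{u_I(P)},\qquad
e_Q(w)=\frac1L\sum_I|I|^2\Big(\sqrt{u_I(Q)}+\frac{1+\phi_I(w)/|I|}{\sqrt{u_I(Q)}}\Big).
\]
With $t_Q=b-e_Q$, expanding the square gives
\begin{equation}\label{eq:bregman}
\Psi_0(P)-t_Q(P)=\frac1L\sum_I|I|^2\,\frac{\big(\sqrt{u_I(P)}-\sqrt{u_I(Q)}\big)^2}{\sqrt{u_I(Q)}}.
\end{equation}
By \eqref{eq:level}, level $j$ contributes at most $4\cdot2^{-j}/L$ to $e_Q$. So $0\le e_Q\le8/L\le\gamma$ and $|t_Q|\le2\gamma$.

Call $w\in W$ a \emph{record} of $t_Q$ if $t_Q(w)\ge t_Q(w')$ for all grid points $w'\le w$. Both $0$ and $1$ are records. We bound the number of non-records by a rising-sun argument. The derivatives $|I|\phi_I'$ are Haar functions with values $\pm2$ on $I$, and so are orthogonal. Hence
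\[
\int_0^1|e_Q'|\le\Big(\int_0^1|e_Q'|^2\Big)^{1/2}\le\frac2{\sqrt L}.
\]
If $w_0+1/q,\dots,w_1$ is a maximal run of non-records, then $w_1<1$ and $t_Q(w_1)<t_Q(w_0)$. So $\gamma(w_1-w_0)\le\int_{w_0}^{w_1}|e_Q'|$. Summing over runs, the non-records form a fraction at most $2/(\gamma\sqrt L)\le1/128$ of $W\setminus\{0\}$.

\medskip\noindent\emph{Proof of (a).}
Let $\Psi(P)=\max_{\tilde P\preceq P}\Psi_0(\tilde P)$, which is monotone. Given $Q$, let $Q^*\preceq Q$ attain $\Psi(Q)$. Let $\tau(w)$ be the largest maximizer of $t_{Q^*}$ on $W\cap[0,w]$, so that $\tau(w)=w$ at records. Put $\lambda_Q=t_{Q^*}\circ\tau$. This is the running maximum of $t_{Q^*}$, and $|\lambda_Q|\le2\gamma$.

The image $\tau P$ satisfies $\tau P\preceq P$. Put $a_I=\sqrt{u_I(\tau P)/u_I(Q^*)}$. From \eqref{eq:bregman} and $u_I\ge1$,
\begin{equation}\label{eq:curve}
\Psi(P)-\lambda_Q(P)\ge\Psi_0(\tau P)-t_{Q^*}(\tau P)\ge\frac1L\sum_I|I|^2(a_I-1)^2.
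\end{equation}
On the other hand, $\lambda_Q$ is nondecreasing and at least $t_{Q^*}$, so
\[
\lambda_Q(Q)\ge\lambda_Q(Q^*)\ge t_{Q^*}(Q^*)=\Psi(Q).
\]
This proves (a). It also shows that $a_I=1$ for every $I$ when $P=Q$.

\medskip\noindent\emph{Proof of (b).}
Write $u_I=u_I(Q^*)$, and use primes for the corresponding objects built from $Q'$ and $P'$. Define
\[
\zeta_I(w)=\frac{\phi_I(\tau(w))}{u_I}-|I|\Big(1-\frac1{u_I}\Big),\qquad
\pi_{Q,Q'}(w,w')=\frac1{2L}\sum_I\zeta_I(w)\zeta_I'(w').
\]
Then $\zeta_I(P)=|I|(a_I^2-1)$, and in particular $\pi_{Q,Q'}(Q\otimes Q')=0$. For real $a,a'$,
\[
(a^2-1)(a'^2-1)=(aa'-1)^2-(a-a')^2\ge-2(a-1)^2-2(a'-1)^2.
\]
Together with \eqref{eq:curve} for $P$ and for $P'$, this proves (b).

\medskip\noindent\emph{Proof of (c) and (d).}
Expanding the products and summing over the levels with \eqref{eq:level} gives
\[
\Big|\pi_{Q,Q'}(w,w')-\frac1{2L}\sum_I\frac{\phi_I(\tau(w))\,\phi_I(\tau'(w'))}{u_Iu_I'}\Big|\le\frac2L.
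\]
The subtracted term lies in $[0,1/2]$, and it vanishes if $w$ or $w'$ is $0$ or $1$. This proves (c).

If $w=w'$ is a record of both $t_{Q^*}$ and $t_{Q'^*}$, that term equals
\[
\Pi(w)=\frac1{2L}\sum_I\frac{\phi_I(w)^2}{u_Iu_I'}\le\frac12.
\]
The average of $\phi_I$ over the $q|I|$ grid points of $I$ other than its left endpoint is $1/2$. Hence $\frac1q\sum_{w\ne0}\phi_I(w)^2\ge|I|/4$. On each level, the convexity of $(u,u')\mapsto1/(uu')$ and \eqref{eq:level} give $\sum_I|I|/(u_Iu_I')\ge1/4$. So $\Pi$ has average at least $1/32$ on $W\setminus\{0\}$.

At most a fraction $1/64$ of these points fail to be a record of both functions. Therefore the average in (d) is at least
\[
\frac1{32}-\frac12\cdot\frac1{64}-\frac2L\ge\frac1{64}.\qedhere
\]
\end{proof}

\end{document}
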